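# Probabilistic Theorem Proving with Long Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic theorem proving (PTP) reduces first-order probabilistic inference to lifted weighted model counting, and can beat lifted variable elimination exponentially by exploiting hard clauses. Its successors run in polynomial time on two-variable knowledge bases, even when one relation must be connected, strongly connected or a tree. We extend this guarantee to $k$-connectivity and strong $k$-arc-connectivity for every fixed $k$, to any number of disjoint paths, to matchings of any size, and to rank conditions that include tree packing and rigidity in the plane. Most of these are ordinary PTP inputs, in which the number of variables per clause grows with the domain. We first prove new splitting and decomposition rules for the propositional case, and then lift them. As a consequence, labeled $k$-connected graphs, graphs with a perfect matching and Laman graphs can be counted exactly in polynomial time.

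## 1 INTRODUCTION

Lifted inference aims to reason about many objects at a cost polynomial in their number. Gogate and Domingos [8] approached this goal through an algorithm for lifted weighted model counting, LWMC, built from a decomposition step and a splitting step. They proved that LWMC is correct and that it can be exponentially faster than first-order variable elimination (FOVE). The latter proof exhibits one set of hard clauses on which LWMC takes polynomial time.

Later work replaced this example by whole classes. Inference is polynomial for formulas with two variables [20, 21], also with counting quantifiers [12], but can be $\#P_1$-hard with three [1]. A two-variable knowledge base remains tractable if one relation is required to be a tree [19] or a linear order [17], to be acyclic, connected or a forest [14], or to be strongly connected or have a given number of components [11]. Monadic second-order formulas can be handled if the worlds are graphs of bounded treewidth [24]. For an unrestricted relation, these results give the probability that a network is connected. They do not give the probability that it survives any three failures, that it has many disjoint routes, or that its nodes can be paired off.

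This paper computes all of these probabilities in polynomial time, for every two-variable knowledge base with counting quantifiers (Theorem 3). The theorem contains the results on connectivity, strong connectivity, forests, trees and components as its cases $k=1$. To our knowledge it is new even when the knowledge base is empty. Labeled $k$-connected graphs were enumerated for $k\le 3$ [10, 22], and $k$-edge-connected graphs for $k=2$ [9], but we know of no earlier polynomial algorithm for general fixed $k$.

We obtain the result by adding a new form of each LWMC step. The new splitting step branches, with signs, on non-crossing families of violated clauses. The new decomposition step handles components that share objects and vary from world to world. We establish both in the propositional case, lift them, and then discuss their origins and limits.

## 2 LIFTED WEIGHTED MODEL COUNTING

The domain is $D=\{1,\dots,n\}$. A *probabilistic knowledge base (PKB)* $K$ is a set of formulas $F_i$ with rational potentials $\phi_i\ge0$. A world has weight $\prod_i\phi_i^{n_i}$, where $n_i$ counts the false groundings of $F_i$ and $0^0=1$. Formulas with $\phi_i=0$ are *hard*. We write $Z(K)$ for the total weight of all worlds, and $Z(K\wedge F)$ for that of the worlds satisfying $F$. PTP asks for $P(Q|K)=Z(K\wedge Q)/Z(K)$.

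A *two-variable* PKB uses unary and binary predicates, equality, the variables $x$ and $y$, and ordinary and counting quantifiers. It may come with unary evidence and with constraints on the number of true atoms of each predicate. *Polynomial time* means polynomial in $n$ and in the length of the numerical data, with the two-variable formulas fixed.

We single out a binary predicate $E$ and unary predicates Src and Tgt, marking *sources* and *targets*. We view $E$ as a digraph and ignore its loops. The following reduction is known [1, 12, 21]; see [17, Lemma 2 and Section 2.4].

**Proposition 1** *Let $K$ be a two-variable PKB and $\Psi$ an isomorphism-invariant property of $(E,\mathrm{Src},\mathrm{Tgt})$. Computing $Z(K\wedge\Psi)$ reduces in polynomial time to computing sums*

$$\sum_{\chi:D\to\{1,\dots,q\}}\ \sum_{G:\,(\chi,G)\models\Psi}\ \prod_a w_{\chi(a)}\prod_{a<b}r_{\chi(a)\chi(b)}(G_{ab},G_{ba}).\tag{1}$$

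*Here $G$ ranges over loopless digraphs on $D$, the number $q$ of colors depends only on the formulas, and an object's color determines whether it is a source or a target. The weights are rationals of either sign, with $r_{cd}(e,e')=r_{dc}(e',e)$.*

The reduction adds predicates, changes weights and sums out the binary predicates other than $E$. It does not touch $\Psi$. Unary evidence divides the domain into boundedly many classes. By symmetry it can be replaced by constraints on the sizes of these classes, followed by division by a multinomial coefficient.

## 3 PROBLEM DEFINITION

For an edge set $F$, let $V(F)$ be its set of endpoints. Given integers $k\ge1$ and $0\le\ell<2k$, call an edge set *sparse* if every nonempty subset $F$ satisfies $|F|\le k|V(F)|-\ell$. The *$(k,\ell)$-rank* of an edge set is the size of its largest sparse subset.

**Definition 1** *A* global formula *is one of the following statements. Types (a), (d) and (e) also assert that $E$ is symmetric, and treat it as an undirected graph.*

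- *(a) $E$ is $k$-connected: it stays connected when fewer than $k$ objects are deleted. We assume $n>k$.*
- *(b) $E$ is strongly $k$-arc-connected: at least $k$ arcs enter every nonempty proper subset of $D$.*
- *(c) $E$ has $h$ vertex-disjoint directed paths from sources to targets. Paths of length zero are allowed.*
- *(d) $E$ has a matching with $h$ edges.*
- *(e) $E$ has $(k,\ell)$-rank at least $h$.*

*In (a) and (b), $k$ is fixed. In (c), (d) and (e), all parameters are part of the input.*

Types (a) to (d) have polynomial size in the input language of [8], which allows inequality constraints between variables. Let $x_1,\dots,x_n$ be constrained to be distinct. Apart from symmetry, (a) consists of the clauses

$$\bigvee_{i\le m,\ j\ge m+k}E(x_i,x_j),\qquad m=1,\dots,n-k.\tag{2}$$

For (b), take the clauses $\bigvee_{i\le m<j}E(x_i,x_j)$ for $1\le m<n$, and delete up to $k-1$ literals in all ways. For (c), by Menger's theorem, take (2) with $h$ in place of $k$ and $0\le m\le n-h+1$, and add the literals $\mathrm{Tgt}(x_i)$ for $i\le m$ and $\mathrm{Src}(x_j)$ for $j\ge m+h$. Type (d) negates the single clause $\bigvee_{i\le h}\neg E(x_{2i-1},x_{2i})$.

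For symmetric $E$, type (b) is $k$-edge-connectivity. Type (e) has several classical instances [7]:

- The $(1,1)$-rank is $n$ minus the number of components.
- The $(k,k)$-rank is $k(n-1)$ iff there are $k$ edge-disjoint spanning trees.
- The $(2,3)$-rank is $2n-3$ iff the graph is generically rigid in the plane. Rigid graphs with exactly $2n-3$ edges are the *Laman graphs*.

**PTP with a global formula**
*Input:* A domain, a global formula $\Psi$, and a two-variable PKB $K$ and query $Q$, both of which may use $\Psi$ as a propositional atom
*Output:* $P(Q|K)$

Thus $\Psi$ may be hard, soft, negated or queried.

## 4 PROPOSITIONAL CASE

Inclusion–exclusion removes a set of clauses by branching on which of them are violated. We show that in many cases only the non-crossing branches are needed.

A *test* $i$ is a propositional formula $C_i$ together with a subset $X_i$ of some finite set. It is *violated* in a world where $C_i$ is false. Two tests *cross* if their sets intersect and neither contains the other. A family of tests is *laminar* if no two of its members cross.

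**Definition 2** *A family $B$ of tests is* uncrossable *if it is empty or has a member $m$ with the following property: for every $i\in B$ that crosses $m$, some $i'\in B$ has $X_{i'}=X_i\cap X_m$ or $X_{i'}=X_i\setminus X_m$.*

**Theorem 1** *Let $I$ be a finite family of tests whose violated members form an uncrossable family in every world. For any formula $C$ and any weights on worlds, the weighted model count satisfies*

$$\mathrm{WMC}\Big(C\wedge\bigwedge_{i\in I}C_i\Big)=\sum_{L\subseteq I\text{ laminar}}(-1)^{|L|}\,\mathrm{WMC}\Big(C\wedge\bigwedge_{i\in L}\neg C_i\Big).$$

*Proof.* Fix a world and let $B$ be its family of violated tests. We must show that the sum of $(-1)^{|L|}$ over laminar $L\subseteq B$ is 1 if $B$ is empty and 0 otherwise. The first case is clear.

In the second, fix $m$ and a map $i\mapsto i'$ as in Definition 2. Order the tests by the size of their sets, breaking ties in a fixed way. To *toggle* a test is to add it to $L$ if it is absent and remove it if it is present. If no member of $L$ crosses $m$, toggle $m$. Otherwise, let $i$ be the first member that crosses $m$, and toggle $i'$.

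The toggled test does not cross $m$, so repeating the operation restores $L$. The operation also reverses the sign. It remains to check that $i'$ crosses no $j\in L$. This is clear if $X_j$ contains $X_i$ or is disjoint from it. Otherwise $X_j\subsetneq X_i$, so $j$ does not cross $m$ by the choice of $i$. Also, $X_j$ does not contain $X_m$, because $X_i$ does not. Hence $X_j$ lies in one of $X_i\cap X_m$ and $X_i\setminus X_m$ and is disjoint from the other. □

The decomposition step of LWMC needs one partition of the atoms that is valid in all worlds. Taking a logarithm removes this requirement. Let $\rho$ be the rank function of a matroid on a finite set of atoms, and let

$$\Phi=\sum_F z^{\rho(F)}\prod_{e\in F}t_e,$$

where $F$ ranges over all sets of atoms. We regard $\log\Phi$ as a formal power series in the $t_e$. The *support* of a term is the set of atoms whose indeterminates occur in it. A set $S$ is *separable* if it has a partition into nonempty $S_1,S_2$ with $\rho(S)=\rho(S_1)+\rho(S_2)$.

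**Theorem 2** *If $\log\Phi$ has a nonzero term with support $S$, then $S$ is not separable and the term is divisible by $z^{\rho(S)}$.*

*Proof.* A term with support $S$ in $(\Phi-1)^s$ comes from sets $F_1,\dots,F_s$ with union $S$. Its degree in $z$ is $\sum_i\rho(F_i)\ge\rho(S)$, which proves divisibility.

If $S$ is separable, the matroid on $S$ is the direct sum of those on $S_1$ and $S_2$. Setting $t_e=0$ outside $S$ then turns $\Phi$ into a product $\Phi_1\Phi_2$, where $\Phi_i$ involves only $S_i$. No term of $\log\Phi_1+\log\Phi_2$ has support $S$. □

## 5 FIRST-ORDER CASE

We now evaluate (1) for each type of global formula. The *color vector* $u$ of a set $U$ lists how many of its objects have each color. We write $|u|=\sum_cu_c$ and $\binom uv=\prod_c\binom{u_c}{v_c}$. There are polynomially many color vectors, and colorings of $D$ with the same vector contribute equally to (1). We therefore fix $\chi$, drop the factors $w$, and compute the *inner sum* over $G$.

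For an undirected graph, put $t^G=\prod_{ab\in G}t_{\chi(a)\chi(b)}$, with indeterminates $t_{cd}=t_{dc}$. The *polynomial* of a set of graphs is the sum of their monomials $t^G$. It has polynomially many terms, and it determines the inner sum, because $t^G$ determines the weight of $G$. Let $\Gamma(u)$ be the polynomial of all graphs on a set with vector $u$. Let $\Gamma(u,v)$ be that of all bipartite graphs between disjoint sets with vectors $u$ and $v$. Both are products of factors $1+t_{cd}$.

The signed sums in Sections 5.2 and 5.3 have at most $2^{n^{O(1)}}$ terms, each a product of polynomially many weights. They have polynomial length over a common denominator, so it suffices there to count arithmetic operations.

### 5.1 LIFTING THE DECOMPOSITION STEP

Let $\rho$ be the $(k,\ell)$-rank. By a theorem of Edmonds [6] (see also [7]), it is the rank function of a matroid, and

$$\rho(S)=\min\Big\{|F_0|+\sum_{i\ge1}\big(k|V(F_i)|-\ell\big)\Big\}.\tag{3}$$

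The minimum is over partitions of $S$ into a possibly empty $F_0$ and nonempty $F_1,F_2,\dots$. Let $\Phi_u=\sum_Gz^{\rho(G)}t^G$, summed over all graphs on a set with vector $u$.

**Algorithm 1** RANK(color vector $u$), with results cached

> **if** $|u|\le2$ **then return** $\Phi_u$, computed from its definition
> $g\leftarrow k|u|-\ell$
> $R\leftarrow\exp\Big(\sum_{v\le u,\,v\ne u}(-1)^{|u|-|v|+1}\binom uv\log\mathrm{RANK}(v)\Big)$, up to total degree $n^2$ in $t$
> delete from $R$ all terms divisible by $z^g$
> **return** $R+z^g\big(\Gamma(u)-R|_{z=1}\big)$

**Proposition 2** *Algorithm 1 computes $\Phi_u$, and hence the inner sum for type (e), in polynomial time.*

*Proof.* First let $S$ be an inseparable set of at least two edges. Take a minimizing partition in (3), and break $F_0$ into single edges. The cost of each part is at least its rank, so by subadditivity the ranks of the parts sum to $\rho(S)$. Since $S$ is inseparable, there is only one part. Therefore $\rho(S)=k|V(S)|-\ell$.

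Now let $U$ have vector $u$, with $|u|\ge3$, and for the moment give every edge its own indeterminate. For $V\subseteq U$, the series $\log\Phi_V$ consists of the terms of $\log\Phi_U$ whose edges lie within $V$. Hence

$$\sum_{V\subseteq U}(-1)^{|U\setminus V|}\log\Phi_V$$

consists of the terms whose support $S$ has $V(S)=U$. By Theorem 2 and the previous paragraph, it is divisible by $z^g$. Identifying the indeterminates and exponentiating gives $\Phi_u\equiv R\pmod{z^g}$. No graph on $U$ has rank above $g$, so only the coefficient of $z^g$ is still unknown. It is determined by $\Phi_u|_{z=1}=\Gamma(u)$.

In every term the degree in $z$ is at most the degree in $t$, so the truncated series have polynomially many terms. Each call starts from the exact polynomials $\Phi_v$, whose coefficients are at most $2^{n^2}$. Its truncated logarithms and exponential therefore take polynomial time. □

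For example, take one color and $(k,\ell)=(2,3)$. Then $\Phi_2=1+zt$, $\Phi_3=(1+zt)^3$ and $\Phi_4=(1+zt)^6+(z^5-z^6)t^6$. Modulo $z^7$,

$$\Phi_5\equiv\Phi_4^5\,\Phi_3^{-10}\,\Phi_2^{10}\equiv(1+zt)^{10}+5(z^5-z^6)t^6+20z^6t^7.$$

The last line of the algorithm gives $100t^7+45t^8+10t^9+t^{10}$ as the polynomial of rigid graphs on five objects.

### 5.2 LIFTING THE SPLITTING STEP: CHAINS

If all tests share an element $*$, laminar families are chains. The sum in Theorem 1 can then be evaluated by sweeping along the chain.

**Proposition 3** *The inner sum for type (c) can be computed in polynomial time.*

*Proof.* Consider pairs $(X,Y)$ of disjoint subsets of $D$ such that $X$ has no target and $Y$ has no source. The *order* of the pair is $n-|X|-|Y|$. It is a *separation* if no arc goes from $X$ to $Y$. By Menger's theorem, (c) holds iff there is no separation of order below $h$.

The tests are the pairs of order below $h$, and a test is violated if it is a separation. Its set is the disjoint union of $\{*\}$, $X$ and $D\setminus Y$. If $(X,Y)$ and $(X',Y')$ are separations, so are $(X\cap X',Y\cup Y')$ and $(X\cup X',Y\cap Y')$, with the same total order. So if $(X',Y')$ has minimum order, the first of these has order at most that of $(X,Y)$. The violated tests are thus uncrossable.

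Let $(X_1,Y_1),\dots,(X_s,Y_s)$ be a chain, with $X_i$ increasing and $Y_i$ decreasing. Put $(X_0,Y_0)=(\emptyset,D)$ and $(X_{s+1},Y_{s+1})=(D,\emptyset)$. Say that $b$ *enters* at step $i$ if $b\in Y_{i-1}\setminus Y_i$. Violating all tests of the chain forbids the arc $a\to b$ exactly when $a\in X_{i-1}$, and in that case $a$ entered strictly earlier.

Charge each pair $\{a,b\}$ to the step $i$ at which its later member $b$ enters. Summing over its two arcs gives $\sum_{e'}r_{\chi(a)\chi(b)}(0,e')$ if $a\in X_{i-1}$, and $\sum_{e,e'}r_{\chi(a)\chi(b)}(e,e')$ otherwise. The product charged to step $i$ depends only on the vectors of $X_{i-1}$, $Y_{i-1}$ and $Y_i$.

Whether a pair is a test also depends only on its vectors. If $D$ has vector $u$, a pair with vectors $(x,y)$ has $\binom y{y'}\binom{u-x-y'}{x'-x}$ successors with vectors $(x',y')$. The sum in Theorem 1 is therefore a weighted sum over the paths of an acyclic graph. This graph has a start node, an end node, and one node of weight $-1$ for each vector pair of a test. It has polynomial size. □

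A graph is *factor-critical* if it is nonempty and deleting any one vertex leaves a graph with a perfect matching. The Gallai–Edmonds theorem [13] states that the vertices of every graph have a partition $(A,B,C)$ such that:

1. $G[C]$ has a perfect matching, and no edge joins $B$ to $C$.
2. The components of $G[B]$ are factor-critical.
3. Every nonempty $X\subseteq A$ has neighbors in more than $|X|$ of these components.

These conditions determine the partition. Indeed, suppose $G[B]$ has $j$ components. They have odd size, so every matching misses at least $j-|A|$ vertices of $B$. By Hall's theorem, for any $b\in B$ some matching misses exactly $j-|A|$ vertices in all, including $b$. So maximum matchings miss $j-|A|$ vertices, $B$ is the set of vertices missed by some maximum matching, and $A$ is its neighborhood.

**Proposition 4** *The inner sum for type (d) can be computed in polynomial time.*

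*Proof.* Let $\mathrm{PM}_u$ and $\mathrm{FC}_u$ be the polynomials of graphs with a perfect matching and of factor-critical graphs, on a set with vector $u$. We have $\mathrm{PM}_0=1$ and $\mathrm{FC}_0=0$, and proceed by induction on $|u|$.

Let $H_{b,j}$ be the polynomial of graphs with vector $b$ and $j$ components, all factor-critical. It is the $j$-fold binomial convolution of $\mathrm{FC}$, divided by $j!$. For sets $A,B$ with vectors $a,b$, let $J_{a,b,j}$ be the polynomial of the choices of edges within $B$ and between $A$ and $B$ that satisfy conditions 2 and 3 with $j$ components. The graphs whose partition has parameters $a,b,c,j$ have polynomial

$$\binom ua\binom{u-a}b\,\mathrm{PM}_c\,\Gamma(a)\,\Gamma(a,c)\,J_{a,b,j}.\tag{4}$$

To compute $J_{a,b,j}$, first fix $G[B]$. For $X\subseteq A$ and a set $Y$ of components, put

$$f(X,Y)=|Y|-\Big(1+\frac1{n+1}\Big)|X|.$$

Then $f<0$ iff $X\neq\emptyset$ and $|Y|\le|X|$. The tests are the pairs with $f<0$, with set $\{*\}\cup X\cup Y$. A test is violated if $Y$ contains all components adjacent to $X$. Pairs with this containment property are closed under union and intersection, and $f$ is modular. As before, intersecting with such a pair of minimum $f$ does not increase $f$. So Theorem 1 applies, and condition 3 says that no test is violated.

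Extend each chain by $(\emptyset,\emptyset)$ at the start, and by $A$ with all components at the end. The chain is violated iff each object of $X_i\setminus X_{i-1}$ has its neighbors in $B$ among the components in $Y_i$. Now sum over $G[B]$ and the chain together. Summarize a test by the vector $x$ of $X$, the vector $y$ of $\bigcup Y$, and $p=|Y|$. A step from $(x,y,p)$ to $(x',y',p')$ has weight

$$\binom{a-x}{x'-x}\binom{b-y}{y'-y}\,H_{y'-y,\;p'-p}\;\Gamma(x'-x,\,y'),$$

and each test contributes $-1$. This is again a path sum in an acyclic graph of polynomial size.

By induction we can evaluate (4) except in two cases: when $C$ is the whole set, and when $B$ is the whole set and $j=1$. The first requires $|u|$ to be even and the second requires it to be odd. Subtracting all other cases from $\Gamma(u)$ thus gives $\mathrm{PM}_u$ or $\mathrm{FC}_u$, and the other one is zero. Finally, for the whole domain, sum (4) over the parameters with $j-|a|\le n-2h$. □

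### 5.3 LIFTING THE SPLITTING STEP: TREES

For types (a) and (b) the laminar families branch, and we must count the ways of joining sibling sets. We use a standard form of domain recursion (cf. [16, 20]).

Consider at most $n$ *nodes*, each with a *kind* from a fixed finite set and a *budget* from a fixed set $\{0,\dots,k\}^d$. Every unordered pair of nodes is to receive one *link*. A link has a weight, and a cost in $\mathbb N^d$ at each end. The available links form a fixed finite set that depends only on the two kinds, and not on the order of the nodes. Weights are rationals, or Laurent monomials of bounded degree in the $t_{cd}$. An assignment of links is *feasible* if no node's total cost exceeds its budget. Its weight is the product of the link weights. A *histogram* counts the nodes of each kind and budget.

**Proposition 5** *The total weight of the feasible assignments that leave a given histogram of unspent budgets depends only on the initial histogram. It can be computed in polynomial time.*

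*Proof.* Process the nodes one at a time, choosing the links from the current node to all unprocessed nodes. The state consists of two histograms, one of processed and one of unprocessed nodes. A transition specifies how many unprocessed nodes of each kind and budget receive each link. This determines the weight and the next state, and multinomial coefficients count the ways to realize it. There are polynomially many states and transitions. □

**Proposition 6** *For fixed $k$, the inner sum for type (b) can be computed in polynomial time.*

*Proof.* Each set $X$ with $1\le|X|\le n/2$ has two tests. Its *in-test* is violated if fewer than $k$ arcs enter $X$, and its *out-test* if fewer than $k$ arcs leave $X$. Statement (b) holds iff no test is violated.

*Uncrossing.* The number $d(X)$ of arcs entering $X$ is submodular. Choose a violated test with the fewest arcs, say $\lambda$, and let $M$ be its set. Then $d\ge\lambda$ on all nonempty proper subsets of $D$. Let a violated test on $X$ cross it. Reversing all arcs if necessary, assume that the test on $X$ is an in-test.

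- If the test on $M$ is an in-test, then $X\cup M\ne D$ by the size bound. So $d(X\cap M)\le d(X)+\lambda-d(X\cup M)\le d(X)$.
- If it is an out-test, then $d(D\setminus M)=\lambda$, and $X\cup(D\setminus M)\neq D$ because $M\not\subseteq X$. The same inequality gives $d(X\setminus M)\le d(X)$.

Thus Theorem 1 applies.

*Counting.* A *partial solution* on $U\subseteq D$ consists of a digraph on $U$, a laminar family $L$ of tests within $U$, and *promises* in $\{0,\dots,k-1\}$. An object has an in-promise iff it lies in some in-test of $L$. This is the number of arcs it is to receive from outside $U$. For every in-test $X$ of $L$, the arcs from $U\setminus X$ to $X$ and the in-promises of $X$ must total less than $k$. Out-promises are defined symmetrically.

The weight of a partial solution is $(-1)^{|L|}$ times the product of $r$ over the pairs in $U$. We need the total weight for $U=D$ with all promises zero. We compute the totals for all histograms of colors and promises, by induction on $|U|$. They depend on $U$ only through its vector. Call a solution *closed* if $L$ has a test on $U$ itself, and *open* otherwise.

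A closed solution arises uniquely from an open one by adding one or both tests on $U$, which requires $|U|\le n/2$. For each added test, we supply the missing promises in its direction, check that all promises in that direction total less than $k$, and change the sign. Multinomial coefficients count these choices.

A singleton has one open solution. In an open solution with $|U|\ge2$, let $U_1$ be the largest set of $L$ that contains $\min U$, or $\{\min U\}$ if there is none. Let $U_2=U\setminus U_1$. Every test lies within $U_1$ or $U_2$. Adding the arcs between the two sides to the corresponding promises gives partial solutions on $U_1$ and $U_2$, the first of which is closed or a singleton.

Conversely, two such solutions can be joined by any arcs that do not exceed the promises, and the unspent amounts become the new promises. Proposition 5 sums over these arcs. The nodes are the objects, the budgets are the promises, and a kind records the side, the color and which promises exist. Arcs cost nothing where there is no promise, and pairs on the same side have a single link of weight 1 and cost 0. Binomial coefficients count the choices of $U_1$ with a given vector. □

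Vertex connectivity needs more care. A set with few neighbors may have many incident edges, and its neighbors may lie deep inside other sets of the family.

**Proposition 7** *For fixed $k$, the inner sum for type (a) can be computed in polynomial time.*

*Proof.* Let $N(X)$ be the set of vertices outside $X$ that have a neighbor in $X$. Call a nonempty set $X$ *weak* if

$$|N(X)|<k\qquad\text{and}\qquad2|X|+|N(X)|\le n.$$

If $X$ is weak, deleting $N(X)$ disconnects the graph. Conversely, if deleting fewer than $k$ vertices disconnects the graph, a smallest remaining component is weak. So (a) holds iff no set is weak. We use one test for each nonempty set, violated when the set is weak.

*Uncrossing.* Suppose that the smallest disconnecting set has size $\kappa<k$. Choose a weak set $M$ with $|N(M)|=\kappa$, and let a weak set $X$ cross it. Both have size at most $(n-\kappa)/2$, so at least $\kappa$ vertices lie outside $X\cup M$. The set $N(X\cup M)$ either contains all of them or disconnects the graph. In both cases $|N(X\cup M)|\ge\kappa$. Since $|N(\cdot)|$ is submodular, $|N(X\cap M)|\le|N(X)|$. Hence $X\cap M$ is weak, and Theorem 1 applies.

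*Pieces.* A *piece* on a nonempty set $U\subseteq D$ consists of:

- $j<k$ new colored vertices, called *ports*, numbered $1,\dots,j$;
- a graph $G$ on $U$ and the ports, in which no port is isolated and no two ports are adjacent;
- a laminar family $L$ of subsets of $U$ that are weak in $G$, where $n$ is still the size of the whole domain.

Its value is $(-1)^{|L|}t^G$. We need the total value of the pieces on $D$ without ports. A piece is *closed* if $U\in L$, and *open* otherwise.

A port is *light* if it has fewer than $k$ neighbors, and an object is *exposed* if it is adjacent to a light port. The *type* of a piece records the colors of its ports, which ports are light, and the colored bipartite graph between light ports and exposed objects, up to renaming the objects. Fewer than $k^2$ objects are exposed, so the number of types is bounded. For each piece, fix a correspondence between its exposed objects and those of a standard representative of its type.

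We compute the total values of open and closed pieces for every type and color vector, by induction on $|U|$. The closed total is minus the open total if $2|U|+j\le n$, and zero otherwise.

*Taking an open piece apart.* Call the maximal members of $L$ *children*, and the objects in no child *loose*. A child $X$ is a proper subset of $U$. With its incident edges and its part of $L$, it becomes a closed piece once $N(X)$ is numbered, which can be done in $|N(X)|!$ ways.

Suppose an edge joins $a\in X$ to $b\in X'$, where $X$ and $X'$ are different children. All neighbors of $b$ in $X$ belong to $N(X')$, so there are fewer than $k$ of them. Thus $b$ is a light port of $X$, and $a$ is exposed in $X$. The same holds with the roles exchanged. Edges between children can therefore be described in terms of their types.

*Reassembling.* Fix the ports of the piece on $U$, and call them *outer ports*. We use Proposition 5, with the loose objects and the children as nodes. The kind of a loose object is its color and its set of adjacent outer ports. The kind of a child is its type, together with a color-preserving partial injection from its ports to the outer ports. Its remaining ports are *free*. Each free port has a budget of one, which must be spent by a link that places it. The links are as follows.

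- Two loose objects are either nonadjacent, with weight 1, or adjacent, with the weight $t_{cd}$ of their edge.
- A loose object and a child are either unrelated, or one free port of the child is placed on the object, which must have the same color. The weight is 1.
- For two children, each places some of its free light ports on exposed objects of the other, injectively and preserving colors. Each placement describes a set of edges between the two children, and the two sets must be equal. These edges occur in the values of both children, so the weight is the inverse of their monomial.

In any such assembly, the ports of a child land on distinct vertices outside it, and the child has exactly the incident edges that its piece prescribes. Its subsets therefore have the same numbers of neighbors as in its piece, and the assembly is an open piece on $U$. Conversely, by the observation on edges between children, an open piece with numberings of its children's neighborhoods comes from exactly one assembly. So each open piece is counted with its correct value if we divide the value of every child by the factorial of its number of ports, and give every loose object the monomial of its edges to outer ports.

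The histogram of kinds shows whether an outer port is isolated, and it determines the type of the assembled piece. Indeed, an outer port that receives a non-light port is not light. For every other outer port, the kinds list all its neighbors, their colors, and their adjacencies to the other such ports.

It remains to sum over the partitions of $U$ into nodes, with their values, for each histogram of kinds. This is a recurrence on color vectors and histograms, obtained by removing the node that contains the least object. It uses only closed pieces on proper subsets of $U$. We multiply each result by the link sum from Proposition 5, and add up by type. All tables have polynomial size. □

### 5.4 THEORETICAL PROPERTIES

Algorithm 2 adds the new steps to LWMC. COUNT$(K,\Psi)$ applies Proposition 1 and evaluates each sum (1) as described above. When $\Psi$ is True, the inner sum is simply a product over pairs.

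**Algorithm 2** LWMC⁺(PKB $K$)

> **if** $K$ is two-variable apart from one global formula $\Psi$ **then**
> &emsp;$K_1\leftarrow K$ with $\Psi$ replaced by True
> &emsp;$K_0\leftarrow K$ with $\Psi$ replaced by False
> &emsp;**return** COUNT$(K_1,\Psi)$ + COUNT$(K_0,\text{True})$ − COUNT$(K_0,\Psi)$
> **else** compute $Z(K)$ by LWMC, as in [8]

**Theorem 3** *LWMC⁺ is correct wherever LWMC is. In addition, it solves PTP with a global formula exactly and in deterministic polynomial time whenever $Z(K)>0$. For types (c), (d) and (e), the degree of the polynomial does not depend on $h$, $k$ or $\ell$.*

*Proof.* The last line is correct by [8, Theorem 3]. In the first branch, splitting on the truth value of $\Psi$ gives

$$Z(K)=Z(K_1\wedge\Psi)+Z(K_0)-Z(K_0\wedge\Psi).$$

By Proposition 1, each term reduces to polynomially many inner sums. For types (a) to (e), these are computed by Propositions 7, 6, 3, 4 and 2, respectively. The table sizes in the last three are bounded in terms of $n$ and $q$ alone. Adding $Q$ as a hard formula keeps the PKB in the first branch, so two calls give $P(Q|K)$. □

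**Corollary 1** *For every fixed $k$, the numbers of labeled $k$-connected graphs, $k$-edge-connected graphs and strongly $k$-arc-connected digraphs on $n$ vertices can be computed in time polynomial in $n$. So can the numbers of graphs with a perfect matching, graphs that are rigid in the plane, and Laman graphs.*

*Proof.* Let $K$ forbid loops and assert $\Psi$. Add symmetry for edge-connectivity, and a constraint on the number of edges for Laman graphs. □

### 5.5 DISCUSSION

A tabular potential for the longest clause in (2) has $2^{\Omega(n^2)}$ entries, so LWMC⁺ is exponentially faster than FOVE on this input. The decomposer rule of [8] does not apply to that clause either, since no variable occurs in all its atoms. We do not prove a lower bound for every possible run of LWMC. The improvement over LWMC and its successors lies in the class of inputs with a polynomial guarantee.

Both new steps have ancestors. Restricting inclusion–exclusion to chains goes back to Narushima [15], and belongs to the theory of abstract tubes [5]. Dalvi and Suciu [4] use Möbius cancellation in lifted query evaluation. Uncrossing is a standard tool of combinatorial optimization [7], and intersecting the small sides of separators is familiar from the theory of graph atoms [23].

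Closest to Section 5.2, Beniamini and Nisan [3] showed that the dual polynomial of bipartite perfect matching is supported on graphs with nested neighborhoods, and Beniamini [2] determined its coefficients. That special case of Proposition 3 should be regarded as implicit in their work. Theorem 2 is a cluster expansion. For $k=\ell=1$, Algorithm 1 computes the polynomials obtained by Tutte [18] for complete graphs and generalized to two-variable sentences by Kuang et al. [11].

Theorem 3 allows one global formula per PKB. It does not subsume the results on orders, acyclicity or bounded treewidth. Combining global conditions can be hard, as it is for two acyclic relations [17]. The polynomials in Section 5.3 have high degree, and we have not implemented the algorithms.

## 6 CONCLUSION

We added two steps to lifted weighted model counting: signed splitting on laminar families, and decomposition under a logarithm. With them, PTP takes polynomial time on two-variable knowledge bases that also refer to higher connectivity, disjoint paths, matchings or rigidity.

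Open problems include vertex connectivity of digraphs, connectivity with $k$ as part of the input, combinations of global formulas, rigidity in three dimensions, and automatic detection of uncrossable clauses.
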